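# The Optimal Type 2 Error Exponent of Low-Degree Tests in High-Dimensional Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider testing whether a generalized linear model with $n$ observations has omitted $k$ out of $p$ Gaussian candidate predictors, when $k\ln(p/k)$ is proportional to $n$. We determine the best exponential rate of decay of the Type 2 error among all tests that threshold a low-degree polynomial of the candidates. The converse allows arbitrary thresholds and arbitrary dependence on the response, and it relies on no conjecture. Whenever the rate is positive, exhaustive search does strictly better, so a computational gap persists where detection itself is easy. For the linear model, and for logistic regression with an intercept-only null, we also find the exact rate of the collinearity test of Botev, Mathur, Moka and Penev. It equals the optimal low-degree rate when $p$ grows faster than every power of $n$, and Simes' calibration removes this restriction. For Poisson regression the rate of their test is zero.

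**Keywords:** collinearity test, generalized linear models, error exponent, polynomial threshold function, statistical–computational gap

## 1 Introduction

Ranking tests by the exponential rate at which their Type 2 error vanishes is an idea of Hodges and Lehmann [1] and Hoeffding [2]. In fixed dimension, standard tests often do as well as an oracle who knows the alternative [3]. We study this question for a generalized linear model (GLM) that may have wrongly omitted $k$ out of $p$ candidate predictors. What is known depends on how $k\ln(p/k)$ compares with the sample size $n$.

In the first regime, $k\ln p=o(n)$. Detection boundaries for the linear model are given in [4, 5], and minimax exponents for nearly orthogonal designs in [6]. Botev, Mathur, Moka and Penev [7] propose the collinearity test, which rejects when some candidate is too well aligned with the residual. Their Theorem 3 shows that in the linear model this inexpensive test has the oracle exponent against sufficiently sparse alternatives. They leave logistic and Poisson regression open. They also ask how the test compares with more computationally intensive methods.

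In the second regime, $k\ln(p/k)/n\to r>0$. Here computation matters. For the linear model, the information-theoretic detection threshold is known [8], and there are lower bounds in the low-degree framework [9, 10]. These results concern whether the error can tend to zero. They do not say how small an efficient test can make it.

This article determines the best exponent $\Gamma(r)$ in the second regime over all tests that threshold a low-degree polynomial. We also show that exhaustive search beats it and that a suitably calibrated collinearity test reaches it. We are not aware of an earlier exact error exponent for sparse regression under a computational restriction.

The converse faces two obstacles. First, the usual low-degree bounds control means and variances, and so do not exclude a polynomial that is thresholded in its far tail. The first testing lower bounds against arbitrary polynomial thresholds are due to Diakonikolas, Kane, Liu and Pittas [11]. Their hidden direction is uniform on the sphere, and they list sparse principal component analysis as open. Like them, we use a derivative inequality of Kane [12], see also [13]. We replace their mollification and hybrid argument by a direct moment computation.

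Second, when $p$ is a power of $n$, the least favourable distributions can themselves be detected by simple tests (compare [9]). The exponent therefore does not follow from a detection threshold. We instead take a null dataset and hide the signal among predictors that are already correlated with the response by chance. Hiding a signal from polynomials by a rank-one change of a Gaussian matrix is related to the quiet planting of [14].

Our results have two limitations. The candidates are independent and Gaussian. Also, low-degree polynomials are a standard model of efficient computation, but they do not capture every efficient algorithm [15].

Section 2 states the optimal exponent. Section 3 compares it with the exponent of the collinearity test, and Section 4 concludes. All proofs are in the Appendix.

## 2 The Optimal Exponent

Let $\mathbf X_{\mathcal S}\in\mathbb R^{n\times s}$, with iid bounded rows $\mathbf u_i$, hold the predictors of the hypothesized model. Let $\mathbf V=[\mathbf v_1,\dots,\mathbf v_p]$ be an independent $n\times p$ standard Gaussian matrix of candidates. Under the alternative, the responses are conditionally independent with densities

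$$f(y\mid\eta_i)=\exp\Big(\frac{y\eta_i-b(\eta_i)}{\phi}+c(y,\phi)\Big),\qquad \eta_i=\boldsymbol\gamma^\top\mathbf u_i+\rho g_i,\qquad \mathbf g:=\mathbf V\boldsymbol\theta .$$

Here $\rho>0$, and $\boldsymbol\theta$ is a unit vector with at most $k$ nonzero entries. The assumptions listed in the Appendix are in force throughout. They cover linear, logistic and Poisson regression.

Write $z_i:=(\mathbf u_i,Y_i)$ and $\mathbf z:=(z_1,\dots,z_n)$. The null hypothesis is that the candidates are irrelevant: the $z_i$ are iid and independent of $\mathbf V$. A test has asymptotic level $\alpha$ if its rejection probability is at most $\alpha+o(1)$ for each fixed law of $z_1$.

We measure the Type 2 error given the null predictors and the omitted signal:

$$B_n(\boldsymbol\theta):=\mathbb P_{\boldsymbol\theta}[\text{the test accepts}\mid \mathbf X_{\mathcal S},\mathbf g].$$

The *exponent* of a test is the supremum of all $E\ge0$ such that $\inf_{\boldsymbol\theta}\mathbb P[B_n(\boldsymbol\theta)\le e^{-nE}]\to1$.

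A *polynomial test of degree $d$* rejects when $F(\mathbf V)>0$. Here $F$ is a polynomial of degree at most $d$ in the entries of $\mathbf V$, whose coefficients are arbitrary measurable functions of $\mathbf z$.

Let $P$ be the law of $(g_1,z_1)$ under the alternative. Let $\mathcal Q$ be the set of laws of $(g,z)=(g,\mathbf u,Y)$ with the same $(g,\mathbf u)$-marginal as $P$. For $Q\in\mathcal Q$ define

$$K(Q):=\mathbb E_Q\ln\frac{dQ}{dP},\qquad J(Q):=\tfrac12\,\mathbb E_Q\big[(\mathbb E_Q[g\mid z])^2\big],$$

with $K(Q)=\infty$ unless $Q\ll P$. Finally, put

$$\Gamma(r):=\inf\{K(Q):Q\in\mathcal Q,\ J(Q)\le r\}.\tag{1}$$

The function $\Gamma$ is finite and convex. It is positive and strictly decreasing on $[0,J(P))$, and zero afterwards. Write $\ell:=\ln(p/k)$ and $\bar\ell:=\lceil\ell\rceil$.

**Theorem 1 (Optimal exponent of polynomial tests)** *Suppose that $\ell\to\infty$ and $k\ell/n\to r\in(0,\infty)$, and that*

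$$2\bar\ell\le d\le n^{1/7},\qquad \ln d=o(\ell).\tag{2}$$

*Then the supremum of the exponents of polynomial tests of degree $d$ and asymptotic level $\alpha$ equals $\Gamma(r)$. More precisely:*

*(a) For every such test and every $\delta>0$, there are vectors $\boldsymbol\theta_n$ with $k$ equal nonzero entries such that*
$$\limsup_n\mathbb P\big[B_n(\boldsymbol\theta_n)\le e^{-n(\Gamma(r)+\delta)}\big]\le\alpha.$$

*(b) For every $E<\Gamma(r)$ there is a bounded continuous $h$ such that, with $\mathbf H:=(h(z_1),\dots,h(z_n))^\top$, the polynomial*
$$F(\mathbf V)=\sum_{j=1}^p\langle\mathbf v_j,\mathbf H\rangle^{2\bar\ell}-\frac p\alpha(2\bar\ell-1)!!\,\|\mathbf H\|^{2\bar\ell}\tag{3}$$
*defines a test of level $\alpha$ with exponent at least $E$.*

If $p=n^a$ with $a>1$, condition (2) allows all degrees up to $n^{o(1)}$. If $p$ grows faster than every power of $n$, it allows degree $n^{1/7}$. The test (3) is a smoothed collinearity test with adjusted response $\mathbf H$, and it costs $O(np)$ operations. It examines the candidates one at a time. Thus no interaction among the candidates, up to these degrees, can improve the exponent.

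Searching over all subsets of size $k$ does improve it.

**Theorem 2 (Exhaustive search is strictly better)** *Suppose that $\ell\to\infty$ and $k\ell/n\to r\in(0,\infty)$, and put $r^-:=(1-e^{-2r})/2<r$. For every $E<\Gamma(r^-)$ there is a best-subset test of level $\alpha$ with exponent at least $E$. Moreover, $\Gamma(r^-)>\Gamma(r)$ whenever $r^-<J(P)$.*

So, even when polynomial tests have exponentially small error, that error is exponentially larger than is statistically necessary.

## 3 Comparison with the Collinearity Test

We consider the linear model with any $\mathbf X_{\mathcal S}$, and the logistic and Poisson models in which $\mathbf X_{\mathcal S}$ is an intercept. Let $\boldsymbol\Pi$ project onto the orthogonal complement of the columns of $\mathbf X_{\mathcal S}$, and let $n'$ be its rank. In these models the collinearity metric of [7] reduces to

$$R_j=\frac{\langle\boldsymbol\Pi\mathbf v_j,\boldsymbol\Pi\mathbf Y\rangle}{\|\boldsymbol\Pi\mathbf v_j\|\,\|\boldsymbol\Pi\mathbf Y\|}.$$

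We accept if $\boldsymbol\Pi\mathbf Y=\mathbf 0$. Otherwise, under the null and given $\mathbf z$, the $R_j^2$ are iid $\mathrm{Beta}(1/2,(n'-1)/2)$. This gives exact independent p-values, and two tests of level $\alpha$:

- The *Bonferroni collinearity test* rejects if the smallest p-value is at most $\alpha/p$. This is the test of [7], based on $T_n=\max_jnR_j^2$.
- The *Simes collinearity test* rejects if, for some $j$, the $j$-th smallest p-value is at most $\alpha j/p$; see [16].

**Theorem 3 (Linear and logistic regression)** *Let $p\ge n$ and $\ln p=o(n)$. In the linear and logistic models:*

*(a) If $k\ln p/n\to r'\in[0,\infty)$, the Bonferroni collinearity test has exponent exactly $\Gamma(r')$.*

*(b) If $\ell\to\infty$ and $k\ell/n\to r\in[0,\infty)$, the Simes collinearity test has exponent at least $\Gamma(r)$.*

*(c) In the linear model with unit variance, $2J(P)=\rho^2/(1+\rho^2)$, and for $r<J(P)$*
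$$\Gamma(r)=\frac{\rho^2}2-\frac{\rho G\sqrt{2r}}2-\ln\big(G\sqrt{1-2r}\big),\qquad G:=\frac{\rho\sqrt{2r}+\sqrt{2r\rho^2+4}}2.\tag{4}$$
*In the logistic model, $\Gamma(0)=\mathbb E\,b(\gamma+\rho g)-b(\gamma)$ and $\Gamma(r)\ge\Gamma(0)-\rho\sqrt{r/2}$.*

The Simes test uses none of $k,\rho,\boldsymbol\gamma$, yet it matches the best polynomial test that knows them. The Bonferroni test does the same if $\ln n=o(\ln p)$, because then $r'=r$. If $p=n^a$, then $r'=ra/(a-1)$, and it is strictly worse for $0<r<J(P)$. In these two models, Theorem 1(a) needs level $\alpha$ only under the parametric null, with unknown variance in the linear case.

In both models, $\Gamma(0)$ is the Chernoff–Stein exponent of an oracle who knows the alternative. The case $r'=0$ therefore gives the logistic counterpart of [7, Theorem 3] for our design. Formula (4) is Shannon's sphere-packing exponent [17] at the angle $\arccos\sqrt{2r}$.

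As an illustration, take the linear model with $\rho=2$, $r=1/4$ and $p=n^3$. Formula (4) gives the following values.

| Procedure | Exponent |
|---|---|
| Bonferroni collinearity test | 0.014 |
| Best polynomial test, matched by the Simes collinearity test | 0.322 |
| Bound for exhaustive search in Theorem 2 | 0.524 |
| Oracle | 2 |

For Poisson regression the question in [7] has a negative answer, even for $k=1$.

**Theorem 4 (Poisson regression)** *Let $p\ge n$, $\ln p=o(n)$, $k\ln p=O(n)$ and $k\ln p/(\ln n)^2\to\infty$. In the Poisson model, the Bonferroni collinearity test has exponent $0$ for every $\rho$.*

The cause is a single large count, which inflates the denominator of every $R_j$ and is not exponentially unlikely. The bounded adjusted response in (3) avoids this.

## 4 Conclusion

For omitted predictors in a GLM with Gaussian candidates, the best Type 2 error exponent of low-degree tests is (1). Marginal collinearities suffice to approach it, and exhaustive search exceeds it. Two practical changes to the collinearity test follow: use Simes' calibration, and bound the adjusted response for count data.

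We do not know whether Theorem 1 extends to degrees close to $n/\ln p$, or to correlated candidates. By Markov's inequality, our upper bounds on the error also hold conditionally on the entire design. We have not proved the converse under that finer conditioning.

## Appendix A Technical Arguments

Norms of matrices and tensors are Frobenius norms, and $\|\cdot\|_{L^t}$ is the $L^t$ norm of a random variable. The constant $C$ may change from line to line. We use the Bernstein and Gaussian concentration inequalities [18], and standard facts on relative entropy and large deviations [19].

### Assumptions

1. **Fixed Null Model.** The quantities $s,\boldsymbol\gamma,\rho,\phi$ and $\alpha\in(0,1)$ are fixed. The $\mathbf u_i$ are iid from a fixed law with bounded support.
2. **Gaussian Candidates.** The entries of $\mathbf V$ are iid $\mathcal N(0,1)$ and independent of $\mathbf X_{\mathcal S}$.
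3. **Cumulant Growth.** The function $b$ is finite on $\mathbb R$, with $b''>0$ and $|b(x)|\le Ce^{C|x|}$.

We first record the properties of $\Gamma$. With $h$ ranging over bounded continuous functions,

$$J(Q)=\sup_h\mathbb E_Q\psi_h,\qquad\psi_h(g,z):=gh(z)-h(z)^2/2.\tag{A1}$$

Under every $Q\in\mathcal Q$ the variable $g$ is standard normal, so $Q\mapsto\mathbb E_Q\psi_h$ is weakly continuous on $\mathcal Q$. Hence $J$ is convex and lower semicontinuous. The function $K$ is convex with weakly compact sublevel sets. It follows that $\Gamma$ is convex and nonincreasing, and that $\Gamma(r)=0$ exactly when $r\ge J(P)$.

Let $Q_0\in\mathcal Q$ be the law under which $Y\mid(g,\mathbf u)\sim f(\cdot\mid\boldsymbol\gamma^\top\mathbf u)$. Then $J(Q_0)=0$ and
$$K(Q_0)=\mathbb E[b(\eta)-b(\boldsymbol\gamma^\top\mathbf u)]/\phi<\infty.$$
So $\Gamma$ is finite, and by convexity it is strictly decreasing wherever it is positive. Mixing with $Q_0$ shows that, for $r>0$, the constraint in (1) can be replaced by $J(Q)<r$.

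### Proof of Theorem 1(a)

Fix $Q\in\mathcal Q$ with $J(Q)<r$ and $K(Q)<\Gamma(r)+\delta/3$. Choose $\varepsilon,\varsigma\in(0,1/2)$ such that $J(Q)<(1-\varsigma^2)(1-2\varepsilon)r$. Put

$$M:=\lceil ke^{\varepsilon\ell}\rceil,\qquad\kappa:=k/M,\qquad\pi:=e^{-(1-2\varepsilon)\ell}.$$

Then $k=o(n)$, $\kappa\to0$ and $\pi p/M\to\infty$. We construct a null dataset $(\mathbf z,\mathbf V)$ and a rank-one modification $\mathbf V'$ of $\mathbf V$. The test will treat the two alike, although $(\mathbf z,\mathbf V')$ has a controlled density with respect to the alternative.

**Constructing the coupling.**

Draw $(g_i^0,z_i)$ iid from $Q$. Define

$$m_i:=\mathbb E_Q[g\mid z=z_i],\quad\boldsymbol\xi:=\mathbf g^0-\mathbf m,\quad\boldsymbol\mu:=\sqrt{\tfrac{1-\kappa}k}\,\mathbf m,\quad\boldsymbol\Sigma:=\mathbf I-(1-\varsigma)\hat{\mathbf m}\hat{\mathbf m}^\top,$$

where $\hat{\mathbf m}:=\mathbf m/\|\mathbf m\|$, or a fixed unit vector if $\mathbf m=\mathbf 0$. The density of $\mathcal N(\boldsymbol\mu,\boldsymbol\Sigma^2)$ with respect to $\mathcal N(\mathbf 0,\mathbf I)$ is at most
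$$\varsigma^{-1}\exp\Big(\frac{\|\boldsymbol\mu\|^2}{2(1-\varsigma^2)}\Big).$$
By the law of large numbers, $\|\boldsymbol\mu\|^2/2=(J(Q)/r+o_{\mathbb P}(1))\ell$. So this bound is at most $1/\pi$ with probability tending to one. In that case

$$\mathcal N(\mathbf 0,\mathbf I)=\pi\,\mathcal N(\boldsymbol\mu,\boldsymbol\Sigma^2)+(1-\pi)\nu_{\mathbf z}\tag{A2}$$

for a probability measure $\nu_{\mathbf z}$.

Mark each of the $p$ columns independently with probability $\pi$. Draw the marked columns of $\mathbf V$ from $\mathcal N(\boldsymbol\mu,\boldsymbol\Sigma^2)$, and the others from $\nu_{\mathbf z}$. If the density bound exceeds $1/\pi$, draw a standard Gaussian $\mathbf V$ directly and declare *failure*. Also declare failure if the number $M_*$ of marked columns is below $\pi p/2$. Failure has probability $o(1)$. The pair $(\mathbf z,\mathbf V)$ has exactly a null distribution, so

$$\mathbb P[F(\mathbf V)\le0]\ge1-\alpha-o(1).\tag{A3}$$

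If there is no failure, choose a uniform $M$-subset $\mathcal P$ of the marked columns, and then a uniform $k$-subset $\mathcal A$ of $\mathcal P$. We call the marks, $\mathcal P$ and $\mathcal A$ the *labels*. We can write
$$\mathbf V_{\mathcal P}=\boldsymbol\mu\mathbf 1^\top+\boldsymbol\Sigma\mathbf G,$$
where $\mathbf G$ is a standard Gaussian $n\times M$ matrix, independent of $\mathbf g^0$, $\mathbf z$ and the labels. Define the following unit vectors supported on $\mathcal P$:

$$\boldsymbol\theta:=\frac{\mathbf 1_{\mathcal A}}{\sqrt k},\qquad\bar{\boldsymbol\theta}:=\frac{\mathbf 1_{\mathcal P\setminus\mathcal A}}{\sqrt{M-k}},\qquad\mathbf a:=\frac{\mathbf 1_{\mathcal A}-\kappa\mathbf 1_{\mathcal P}}{\sqrt{k(1-\kappa)}},\qquad\mathbf c:=\frac{\mathbf 1_{\mathcal P}}{\sqrt M}.$$

Then $\mathbf a\perp\mathbf c$, $\boldsymbol\theta=\sqrt{1-\kappa}\,\mathbf a+\sqrt\kappa\,\mathbf c$ and $\bar{\boldsymbol\theta}=-\sqrt\kappa\,\mathbf a+\sqrt{1-\kappa}\,\mathbf c$. With $\mathbf N:=\mathbf G\mathbf c$, set

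$$\mathbf V':=\mathbf V+\boldsymbol\zeta\mathbf a^\top,\qquad\boldsymbol\zeta:=\boldsymbol\xi-\boldsymbol\Sigma\mathbf G\mathbf a+\sqrt{\tfrac\kappa{1-\kappa}}\,(\mathbf I-\boldsymbol\Sigma)\mathbf N.$$

Substitution gives

$$\begin{aligned}\mathbf g'&:=\mathbf V'\boldsymbol\theta=\sqrt{1-\kappa}\,\mathbf g^0+\sqrt\kappa\,\mathbf N,\\ \mathbf w&:=\mathbf V'\bar{\boldsymbol\theta}-\sqrt{M-k}\,\boldsymbol\mu=-\sqrt\kappa\,\boldsymbol\xi+\frac{\boldsymbol\Sigma-\kappa\mathbf I}{\sqrt{1-\kappa}}\,\mathbf N.\end{aligned}\tag{A4}$$

On failure, independently draw a uniform $k$-subset $\mathcal A$ of $\{1,\dots,p\}$ and a standard Gaussian $\mathbf N$, and define $\mathbf g'$ by the formula in (A4). Overall, $\mathcal A$ is uniform, $\mathbf g'$ is standard Gaussian, and $\mathcal A,\mathbf g',\mathbf X_{\mathcal S}$ are independent.

**Showing that $F(\mathbf V')$ and $F(\mathbf V)$ have the same sign.**

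There is nothing to prove for those $\mathbf z$ for which $F\equiv0$, so we ignore them. Put $L:=d^{1.1}$. Let $\Omega$ be the event that there is no failure, that $F(\mathbf V)\ne0$, and that the tensors $\mathbf T_t:=\nabla^tF(\mathbf V)/F(\mathbf V)$ satisfy $\|\mathbf T_t\|\le L^t$ for all $t\ge1$. Since $d\to\infty$, Lemma 1 below, applied given $\mathbf z$, shows that $\mathbb P[\Omega]\to1$.

With $\boldsymbol\Delta:=\boldsymbol\zeta\mathbf a^\top$, Taylor's formula reads

$$\frac{F(\mathbf V')}{F(\mathbf V)}-1=\sum_{t=1}^d\frac{\langle\mathbf T_t,\boldsymbol\Delta^{\otimes t}\rangle}{t!}.\tag{A5}$$

Let $\mathcal F$ be the $\sigma$-field generated by $\mathbf z$, $\mathbf V$, the marks and $\mathcal P$. It determines $\mathbf T_t$, $\mathbf G$ and $\Omega$. Let $(\tilde{\mathcal A},\tilde{\boldsymbol\xi})$ be a conditionally independent copy of $(\mathcal A,\boldsymbol\xi)$ given $\mathcal F$, and let tildes denote quantities built from it. Write $\sigma_t$ for the sign of $\langle\mathbf T_t,\boldsymbol\Delta^{\otimes t}\rangle$. On $\Omega$, the Cauchy–Schwarz inequality gives

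$$\mathbb E\big[|\langle\mathbf T_t,\boldsymbol\Delta^{\otimes t}\rangle|\,\big|\,\mathcal F\big]=\big\langle\mathbf T_t,\mathbb E[\sigma_t\boldsymbol\Delta^{\otimes t}\mid\mathcal F]\big\rangle\le L^t\,\mathbb E\big[|\langle\boldsymbol\Delta,\tilde{\boldsymbol\Delta}\rangle|^t\,\big|\,\mathcal F\big]^{1/2}.\tag{A6}$$

Here $\langle\boldsymbol\Delta,\tilde{\boldsymbol\Delta}\rangle=\omega\langle\boldsymbol\zeta,\tilde{\boldsymbol\zeta}\rangle$, where $\omega:=\langle\mathbf a,\tilde{\mathbf a}\rangle$. To bound its moments, identify $\mathcal P$ with $\{1,\dots,M\}$ and drop the restriction to no failure. Then $(\mathbf z,\boldsymbol\xi,\tilde{\boldsymbol\xi})$, $\mathbf G$, $\mathcal A$ and $\tilde{\mathcal A}$ are independent.

First,
$$\omega=\frac{|\mathcal A\cap\tilde{\mathcal A}|-\kappa k}{k(1-\kappa)}.$$
The overlap is hypergeometric, so its absolute central moments are at most those of $\mathrm{Bin}(k,\kappa)$ [20, Theorem 4]. By Bernstein's inequality, for $t\ge1$,

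$$\|\omega\|_{L^t}\le C\Big(\sqrt{\frac tM}+\frac tk\Big)\le\frac{Ct\vartheta}{\sqrt n},\qquad\vartheta:=\sqrt{\frac nM}+\frac{\sqrt n}k.$$

Second, fix $\mathcal A$ and $\tilde{\mathcal A}$. Each $g_i^0$ is standard normal, so $m_i$ and $\xi_i$ are sub-Gaussian by Jensen's inequality. Also $\mathbb E\,\xi_i\tilde\xi_i=0$. Hence
$$\langle\boldsymbol\xi-\mathbf G\mathbf a,\ \tilde{\boldsymbol\xi}-\mathbf G\tilde{\mathbf a}\rangle$$
is a sum of $n$ iid uniformly sub-exponential terms with mean $\omega$. Its $L^t$ norm is at most $n|\omega|+Ct\sqrt n$.

Moreover, $\boldsymbol\zeta=\boldsymbol\xi-\mathbf G\mathbf a+\chi\hat{\mathbf m}$, where $\chi$ is centred Gaussian with variance at most $2$ given $\mathbf z$. The $L^{2t}$ norms of $\chi$ and $\|\boldsymbol\xi-\mathbf G\mathbf a\|$ are at most $C\sqrt t$ and $C\sqrt{nt}$. So the terms of $\langle\boldsymbol\zeta,\tilde{\boldsymbol\zeta}\rangle$ that involve $\chi$ or $\tilde\chi$ also have $L^t$ norm at most $Ct\sqrt n$. Averaging over $\mathcal A$ and $\tilde{\mathcal A}$ gives

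$$\big\|\langle\boldsymbol\Delta,\tilde{\boldsymbol\Delta}\rangle\big\|_{L^t}\le n\|\omega\|_{L^{2t}}^2+Ct\sqrt n\,\|\omega\|_{L^t}\le Ct^2(\vartheta^2+\vartheta).\tag{A7}$$

Since $n/k=O(\ell)$, condition (2) yields

$$L^2\vartheta\le Cd^{2.2}\sqrt\ell\,e^{-\varepsilon\ell/2}+Cd^{3.2}/\sqrt n\to0.$$

Combining (A5)–(A7) with Jensen's inequality and $t!\ge(t/e)^t$, we obtain

$$\mathbb E\Big[\mathbb I_\Omega\Big|\frac{F(\mathbf V')}{F(\mathbf V)}-1\Big|\Big]\le\sum_{t\ge1}(CL\sqrt\vartheta)^t\to0.$$

Together with (A3), this shows that

$$\mathbb P[\text{no failure and }F(\mathbf V')\le0]\ge1-\alpha-o(1).\tag{A8}$$

**Showing that the likelihood ratio is at most $e^{nK(Q)+o_{\mathbb P}(n)}$.**

Define a reference experiment as follows. Choose $\mathcal A$ uniformly, and draw $(\mathbf z,\mathbf V_{\mathcal A})$ from the alternative with $\boldsymbol\theta=\mathbf 1_{\mathcal A}/\sqrt k$. Declare the columns in $\mathcal A$ marked. Generate the other columns by the marking mechanism (A2), or directly if the density bound exceeds $1/\pi$. When possible, complete $\mathcal A$ to $\mathcal P$ with $M-k$ uniformly chosen marked columns. Given $\mathcal A$, the data in this experiment follow the alternative exactly.

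On the event of no failure, consider the density of the law of $(\text{labels},\mathbf z,\mathbf V')$ with respect to the reference law. It is a product of three factors.

*The labels* contribute

$$\frac{\pi^{M_*}\binom{M_*}M^{-1}\binom Mk^{-1}}{\binom pk^{-1}\pi^{M_*-k}\binom{M_*-k}{M-k}^{-1}}=\frac{\binom pk\pi^k}{\binom{M_*}k}\le\Big(\frac{e\pi p}{M_*}\Big)^k\le(2e)^k.$$

*The directions orthogonal to $\boldsymbol\theta$ and $\bar{\boldsymbol\theta}$* are unaffected by the modification. In both experiments they are independent of the directions $\boldsymbol\theta,\bar{\boldsymbol\theta}$, given $\mathbf z$ and the labels. Their laws differ only along the $k-1$ zero-sum directions within $\mathcal A$, where $\mathcal N(\mathbf 0,\boldsymbol\Sigma^2)$ replaces $\mathcal N(\mathbf 0,\mathbf I)$. This factor is at most $\varsigma^{-k}$.

*The triple $(\mathbf g',\mathbf z,\mathbf w)$* has reference law $P^{\otimes n}\otimes\mathcal N(\mathbf 0,\boldsymbol\Sigma^2)$, the second factor being conditional on $\mathbf z$. Given $\mathbf z$, the affine map $(\mathbf g^0,\mathbf N)\mapsto(\mathbf g',\mathbf w)$ in (A4) has determinant $\det\boldsymbol\Sigma$. The logarithm of the third factor is therefore

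$$\sum_i\ln\frac{dQ}{dP}(g_i^0,z_i)+\sum_i\frac{\rho Y_i(g_i^0-g_i')-b(\eta_i^0)+b(\eta_i')}\phi+\frac{\|\mathbf g'\|^2-\|\mathbf g^0\|^2}2+\frac{\|\boldsymbol\Sigma^{-1}\mathbf w\|^2-\|\mathbf N\|^2}2,$$

where $\eta_i^0$ and $\eta_i'$ are the linear predictors formed with $g_i^0$ and $g_i'$.

The first sum is $nK(Q)+o_{\mathbb P}(n)$. The last two terms are $o_{\mathbb P}(n)$, because $\|\mathbf g'-\mathbf g^0\|$ and $\|\boldsymbol\Sigma^{-1}\mathbf w-\mathbf N\|$ are $O_{\mathbb P}(\sqrt{\kappa n})$. The averages of $b(\eta_i^0)$ and of $b(\eta_i')$ both converge in probability to $\mathbb E\,b(\eta)$. Finally,

$$\mathbb E|Y_i(g_i^0-g_i')|\le\sqrt\kappa\;\mathbb E_Q[(1+|g|)|Y|]\to0.$$

To see that the last expectation is finite, apply the entropy inequality given $(g,\mathbf u)$. It gives the bound
$$K(Q)+\mathbb E\ln\mathbb E_P\big[e^{(1+|g|)|Y|}\mid g,\mathbf u\big],$$
and the logarithm is at most $Ce^{C|g|}$ by Assumption 3.

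Since $k=o(n)$, the full density is at most $e^{n(\Gamma(r)+\delta/2)}$ with probability tending to one.

**Completing the argument.**

Let $\mathcal G$ be the intersection of the event in (A8) with this density bound, so that $\mathbb P[\mathcal G]\ge1-\alpha-o(1)$. Let $\mathcal B$ be the set of triples $(\mathcal A,\mathbf X_{\mathcal S},\mathbf g)$ for which $B_n(\mathbf 1_{\mathcal A}/\sqrt k)\le e^{-n(\Gamma(r)+\delta)}$. Changing measure to the reference experiment,

$$\mathbb P\big[\mathcal G,\ (\mathcal A,\mathbf X_{\mathcal S},\mathbf g')\in\mathcal B\big]\le e^{n(\Gamma(r)+\delta/2)}\,\mathbb P_{\rm ref}[\text{accept},\ \mathcal B]\le e^{-n\delta/2}.$$

Hence $\mathbb P[(\mathcal A,\mathbf X_{\mathcal S},\mathbf g')\in\mathcal B]\le\alpha+o(1)$. This triple has the same law as its counterpart in the reference experiment. So the average over $\mathcal A$ of the probability in part (a) is at most $\alpha+o(1)$, and some $\mathcal A$ satisfies the same bound. ∎

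The next lemma is a variant of Kane's inequality [12, 13]. We include a proof of the form used above.

**Lemma 1.** *Let $F\not\equiv0$ be a polynomial of degree at most $d$, and let $\mathbf x$ be standard Gaussian. With probability at least $1-Cd(1+\ln d)L^{-0.95}$, we have $\|\nabla^tF(\mathbf x)\|\le L^t|F(\mathbf x)|$ for all $t\ge1$. The constant $C$ is absolute.*

*Proof.* Put $\beta:=0.95$. A nonzero real trigonometric polynomial $\varphi$ of degree at most $d$ is a constant times a product of at most $2d$ factors $\sin((x-x_j)/2)$, with $x_j\in\mathbb C$. Therefore

$$\Big|\frac{\varphi'(x)}{\varphi(x)}\Big|\le\frac12\sum_j\Big|\cot\frac{x-x_j}2\Big|\le\frac12\sum_j\Big|\sin\frac{x-\operatorname{Re}x_j}2\Big|^{-1}.$$

Subadditivity of $y\mapsto y^\beta$ gives $\int_0^{2\pi}|\varphi'/\varphi|^\beta\le Cd$.

Let $\boldsymbol\Phi\not\equiv\mathbf 0$ be a vector-valued polynomial of degree at most $d$. Take independent standard Gaussian vectors $\mathbf y$ and $\tilde{\mathbf x}$, and put
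$$\varphi(x):=\langle\mathbf y,\boldsymbol\Phi(\mathbf x\cos x+\tilde{\mathbf x}\sin x)\rangle.$$
Rotation invariance gives $\mathbb E|\varphi'(0)/\varphi(0)|^\beta\le Cd$.

Given $\mathbf x$, the bilinear form $\varphi'(0)$ has second moment $\|\nabla\boldsymbol\Phi\|^2$ and fourth moment at most $9\|\nabla\boldsymbol\Phi\|^4$. By the Paley–Zygmund inequality, $\varphi'(0)^2\ge\|\nabla\boldsymbol\Phi\|^2/2$ with probability at least $1/36$. Also, $\varphi(0)^2>72\|\boldsymbol\Phi\|^2$ with probability at most $1/72$. It follows that
$$\mathbb E\big(\|\nabla\boldsymbol\Phi(\mathbf x)\|/\|\boldsymbol\Phi(\mathbf x)\|\big)^\beta\le Cd.$$

Apply this to the ratios $\varrho_j:=\|\nabla^jF\|/\|\nabla^{j-1}F\|$ for $j\le\deg F$. For every $t\le\deg F$,
$$(\varrho_1\cdots\varrho_t)^{\beta/t}\le\frac1t\sum_{j\le t}\varrho_j^\beta\le\sum_{j\le\deg F}\frac{\varrho_j^\beta}j.$$
The right-hand side has mean at most $Cd(1+\ln d)$. Markov's inequality completes the proof. ∎

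### Proof of Theorem 1(b)

Take $h$ from Lemma 2 below. Under the null and given $\mathbf z$, the sum in (3) has mean $p(2\bar\ell-1)!!\,\|\mathbf H\|^{2\bar\ell}$. So the level is at most $\alpha$, by Markov's inequality.

Let $\mathcal A$ be a set of size $k$ that contains the support of $\boldsymbol\theta$. If the test accepts, then Hölder's inequality and Stirling's formula give

$$\langle\mathbf g,\mathbf H\rangle^2\le\sum_{j\in\mathcal A}\langle\mathbf v_j,\mathbf H\rangle^2\le k\Big(\frac{p\,(2\bar\ell-1)!!}{\alpha k}\Big)^{1/\bar\ell}\|\mathbf H\|^2=2n(r+o(1))\|\mathbf H\|^2.$$

Hence $\langle\mathbf g,\mathbf H\rangle-\|\mathbf H\|^2/2\le n(r+o(1))$, and Lemma 2 applies. ∎

**Lemma 2.** *Let $r\ge0$ and $0<E<\Gamma(r)$. There are a bounded continuous $h$ and $\delta>0$ such that, with probability tending to one uniformly in $\boldsymbol\theta$,*
$$\mathbb P_{\boldsymbol\theta}\big[\langle\mathbf g,\mathbf H\rangle-\|\mathbf H\|^2/2\le n(r+\delta)\,\big|\,\mathbf X_{\mathcal S},\mathbf g\big]\le e^{-nE}.$$

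*Proof.* The set $\mathcal C:=\{Q\in\mathcal Q:K(Q)\le E\}$ is convex and compact, and $\min_{\mathcal C}J>r$. The quantity $\mathbb E_Q\psi_h$ is continuous and affine in $Q$, and continuous and concave in $h$. By (A1) and the minimax theorem [21], there are $h$ and $\delta>0$ with $\mathbb E_Q\psi_h\ge r+3\delta$ for all $Q\in\mathcal C$.

For $\lambda\ge0$ put
$$\Lambda(\lambda):=\mathbb E\ln\mathbb E_P[e^{-\lambda\psi_h}\mid g,\mathbf u].$$
This function is finite and continuously differentiable, because $|\psi_h|\le C(1+|g|)$. Let $Q_\lambda\in\mathcal Q$ be obtained by tilting the conditional law of $Y$ by $e^{-\lambda\psi_h}$. Then
$$\mathbb E_{Q_\lambda}\psi_h=-\Lambda'(\lambda),\qquad K(Q_\lambda)=\lambda\Lambda'(\lambda)-\Lambda(\lambda).$$

We claim that $-\lambda(r+\delta)-\Lambda(\lambda)>E$ for some $\lambda\ge0$. If $-\Lambda'>r+2\delta$ everywhere, the left-hand side is at least $\lambda\delta$, and a large $\lambda$ works. Otherwise, since $-\Lambda'(0)\ge r+3\delta$, we have $-\Lambda'(\lambda)=r+2\delta$ for some $\lambda$. Then $Q_\lambda\notin\mathcal C$, and the left-hand side is at least $K(Q_\lambda)>E$.

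By Chernoff's bound and the law of large numbers, the conditional probability in the lemma is at most $\exp(n[\lambda(r+\delta)+\Lambda(\lambda)+o_{\mathbb P}(1)])$. Its law does not depend on $\boldsymbol\theta$. ∎

### Proof of Theorem 2

Take $h$ from Lemma 2 with $r^-$ in place of $r$. For $|\mathcal A|=k$, let $U_{\mathcal A}$ be the squared cosine of the angle between $\mathbf H$ and the column span of $\mathbf V_{\mathcal A}$, with $U_{\mathcal A}:=0$ if $\mathbf H=\mathbf 0$. Under the null and given $\mathbf H\ne\mathbf 0$, it has the $\mathrm{Beta}(k/2,(n-k)/2)$ law. Let $x_n$ be the upper $\alpha/\binom pk$ quantile of this law, and reject if $\max_{\mathcal A}U_{\mathcal A}>x_n$. This test has level $\alpha$.

Since $k=o(n)$, Stirling's formula gives $\mathbb E(1-U)^{-(n-k-2)/2}=e^{o(n)}$ for a variable $U$ with this law. Also, $\ln\binom pk=n(r+o(1))$. Markov's inequality then shows that $x_n\le1-e^{-2r}+o(1)=2r^-+o(1)$.

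Acceptance implies $\langle\mathbf g,\mathbf H\rangle^2\le x_n\|\mathbf g\|^2\|\mathbf H\|^2$, and hence
$$\langle\mathbf g,\mathbf H\rangle-\|\mathbf H\|^2/2\le x_n\|\mathbf g\|^2/2\le n(r^-+o_{\mathbb P}(1)).$$
Lemma 2 gives the exponent. The strict inequality holds because $\Gamma$ is strictly decreasing wherever it is positive. ∎

### Proof of Theorem 3

**Showing part (c).**

In the linear model, let $Q_{t,\sigma}$ be the law under which $Y=\boldsymbol\gamma^\top\mathbf u+tg+\sigma\epsilon$, with $\epsilon$ standard normal. Then

$$K(Q_{t,\sigma})=\tfrac12\big[(t-\rho)^2+\sigma^2-1-\ln\sigma^2\big],\qquad2J(Q_{t,\sigma})=\frac{t^2}{t^2+\sigma^2}.\tag{A9}$$

Take any $Q$ with $K(Q)<\infty$, and put $Y':=Y-\boldsymbol\gamma^\top\mathbf u$, $t:=\mathbb E_Q[gY']$ and $\sigma^2:=\mathbb E_QY'^2-t^2$. The Gaussian law maximizes entropy for a given second moment, so $K(Q)\ge K(Q_{t,\sigma})$. By the Cauchy–Schwarz inequality, $J(Q)\ge J(Q_{t,\sigma})$.

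Thus (1) may be restricted to the laws $Q_{t,\sigma}$, whose $z$-marginals belong to the parametric null. For $r<J(P)$ the minimum lies on the ray $(t,\sigma)=G(\sqrt{2r},\sqrt{1-2r})$. Minimizing over $G>0$ gives (4).

In the logistic model, the conditional entropy of $Y$ given $g$, plus $\gamma\,\mathbb E_QY$, is at most $b(\gamma)$. Therefore
$$K(Q)\ge\mathbb E\,b(\eta)-b(\gamma)-\rho\,\mathbb E_Q[gY],$$
with equality at $Q_0$. Also $\mathbb E_Q[gY]=\mathbb E_Q[g(Y-\tfrac12)]\le\sqrt{J(Q)/2}$. Both logistic claims follow.

**Showing that the stated exponents are attained.**

Write $r_*:=r'$ for the Bonferroni test and $r_*:=r$ for the Simes test. Let $\mathcal A$ be a set of size $k$ containing the support of $\boldsymbol\theta$. The null law satisfies $\mathbb P[R_j^2>x]\le2e^{-n'x/2}$. Using $k!\ge(k/e)^k$ for the Simes test, we see that acceptance by either test implies
$$\max_jR_j^2=o(1),\qquad\sum_{j\in\mathcal A}R_j^2\le2r_*+o(1).$$

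Put $\Psi:=\big(\sum_{j\in\mathcal A}(\|\mathbf v_j\|-\sqrt n)_+^2\big)^{1/2}$. If $\boldsymbol\Pi\mathbf Y\ne\mathbf 0$, then

$$\frac{|\langle\mathbf g,\boldsymbol\Pi\mathbf Y\rangle|}{\|\boldsymbol\Pi\mathbf Y\|}\le\Big(\sum_{j\in\mathcal A}R_j^2\|\mathbf v_j\|^2\Big)^{1/2}\le\Big(n\sum_{j\in\mathcal A}R_j^2\Big)^{1/2}+\Psi\max_j|R_j|.$$

The function $\Psi$ is convex and $1$-Lipschitz in $\mathbf V_{\mathcal A}$. Given $\mathbf g$, we can write $\mathbf V_{\mathcal A}=\mathbf g\boldsymbol\theta_{\mathcal A}^\top+\mathbf G(\mathbf I-\boldsymbol\theta_{\mathcal A}\boldsymbol\theta_{\mathcal A}^\top)$, with $\mathbf G$ standard Gaussian. By Jensen's inequality, the conditional mean of $\Psi$ is at most $\|\mathbf g\|+\sqrt k$. By Gaussian concentration, $\Psi\le\|\mathbf g\|+C\sqrt n$ outside an event of conditional probability at most $e^{-n(\Gamma(r_*)+1)}$. Outside that event, acceptance implies

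$$|\langle\mathbf g,\boldsymbol\Pi\mathbf Y\rangle|\le\big(\sqrt{2r_*}+o_{\mathbb P}(1)\big)\sqrt n\,\|\boldsymbol\Pi\mathbf Y\|,\tag{A10}$$

where the $o_{\mathbb P}(1)$ term depends only on $(\mathbf X_{\mathcal S},\mathbf g)$.

In the logistic model, every function of $Y$ is affine. So the vector $\mathbf H$ of Lemma 2 is a bounded multiple of $\mathbf 1$ plus a multiple of $\boldsymbol\Pi\mathbf Y$. Since $\sum_ig_i=o_{\mathbb P}(n)$, inequality (A10) gives $\langle\mathbf g,\mathbf H\rangle-\|\mathbf H\|^2/2\le n(r_*+o_{\mathbb P}(1))$. Lemma 2 applies.

In the linear model, rescale to unit variance and put
$$t:=\frac{\langle\boldsymbol\Pi\mathbf g,\mathbf Y\rangle}{\sqrt n\,\|\boldsymbol\Pi\mathbf g\|},\qquad\sigma^2:=\frac{\|\boldsymbol\Pi\mathbf Y\|^2}n-t^2.$$
Given $(\mathbf X_{\mathcal S},\mathbf g)$, these are independent, with $t\sim\mathcal N(\rho+o_{\mathbb P}(1),1/n)$ and $n\sigma^2\sim\chi^2_{n'-1}$. By Cramér's theorem their joint rate function is $K(Q_{t,\sigma})$. Inequality (A10) says that $t^2\le(2r_*+o_{\mathbb P}(1))(t^2+\sigma^2)$. By (A9) and the continuity of $\Gamma$, the exponent is at least $\Gamma(r_*)$.

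**Showing that the Bonferroni exponent is at most $\Gamma(r')$.**

Take $\boldsymbol\theta=\mathbf 1_{\mathcal A}/\sqrt k$, and fix $\varepsilon\in(0,1]$. Suppose that $\boldsymbol\Pi\mathbf Y\ne\mathbf 0$ and

$$\langle\mathbf g,\boldsymbol\Pi\mathbf Y\rangle^2\le(2-\varepsilon)\,k\ln p\;\|\boldsymbol\Pi\mathbf Y\|^2.\tag{A11}$$

We claim that the test then accepts with probability at least $(1-\alpha)2^{-k-1}=e^{-o(n)}$ given $(\mathbf g,\mathbf z)$, provided that $(\mathbf X_{\mathcal S},\mathbf g)$ lies in a set of probability tending to one.

Put $\mathbf y:=\boldsymbol\Pi\mathbf Y/\|\boldsymbol\Pi\mathbf Y\|$. For $j\in\mathcal A$, we have conditionally
$$\langle\mathbf v_j,\mathbf y\rangle=\langle\mathbf g,\mathbf y\rangle/\sqrt k+N_j-\bar N,$$
where the $N_j$ are iid standard normal with average $\bar N$. All $|N_j|\le1$ with probability at least $2^{-k}$.

The event $\min_{j\in\mathcal A}\|\boldsymbol\Pi\mathbf v_j\|^2<(1-\varepsilon/4)n$ has exponentially small probability. By Markov's inequality, so does its conditional probability given $(\mathbf X_{\mathcal S},\mathbf g)$, with probability tending to one. Further conditioning on $\mathbf Y$ changes nothing.

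The critical value of $nR_j^2$ is $(2+o(1))\ln p$. So no $j\in\mathcal A$ causes rejection, with conditional probability at least $2^{-k-1}$. The other columns are independent of these and cause rejection with probability at most $\alpha$. This proves the claim.

If $r'>0$, choose $Q$ with $J(Q)<r'$ and $K(Q)<\Gamma(r')+\delta$. Take it of the form $Q_{t,\sigma}$ in the linear model, and with nondegenerate $Y$ in the logistic model. Under $Q^{\otimes n}$,
$$\frac{\langle\mathbf g,\boldsymbol\Pi\mathbf Y\rangle^2}{n\|\boldsymbol\Pi\mathbf Y\|^2}\to2J(Q)\quad\text{in probability}.$$
If $r'=0$, choose $Q=Q_0$. Then $K(Q)=\Gamma(0)$, and $\langle\mathbf g,\mathbf y\rangle$ is standard normal.

In both cases, with $Q^{\otimes n}$-probability tending to one, (A11) holds and the log-likelihood ratio with respect to $P^{\otimes n}$ is at most $n(K(Q)+\delta)$. The two measures give $(\mathbf X_{\mathcal S},\mathbf g)$ the same law. Changing the conditional measure shows that $B_n(\boldsymbol\theta)\ge e^{-n(\Gamma(r')+3\delta)}$ with probability tending to one. Since $\delta>0$ is arbitrary, the proof is complete. ∎

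### Proof of Theorem 4

The claim following (A11) did not use the conditional law of $\mathbf Y$. So it suffices to show that (A11), with $\varepsilon=1$, has conditional probability $e^{-o_{\mathbb P}(n)}$.

Let $\bar g$ be the average of the $g_i$. By the law of large numbers and Markov's inequality, there is a constant $C_0$ such that, with probability tending to one, the event
$$\sum_{i\ge2}(1+|g_i-\bar g|)Y_i\le C_0n$$
has probability at least $1/2$ given $\mathbf g$. Intersect it with the conditionally independent event
$$Y_1=y_*:=\big\lceil4C_0n/\sqrt{k\ln p}\,\big\rceil.$$
Since $y_*\to\infty$, on this intersection $\|\boldsymbol\Pi\mathbf Y\|\ge y_*/2$ for large $n$. Therefore

$$\frac{|\langle\mathbf g,\boldsymbol\Pi\mathbf Y\rangle|}{\|\boldsymbol\Pi\mathbf Y\|}\le2|g_1-\bar g|+\frac{2C_0n}{y_*}\le O_{\mathbb P}(1)+\frac{\sqrt{k\ln p}}2,$$

which gives (A11). Finally, Stirling's formula yields

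$$-\ln\mathbb P[Y_1=y_*\mid\mathbf g]=(1+o_{\mathbb P}(1))\,y_*\ln y_*=O_{\mathbb P}\Big(\frac{n\ln n}{\sqrt{k\ln p}}\Big)=o_{\mathbb P}(n).\qquad∎$$

## References

[1] Hodges, J.L., Lehmann, E.L.: The efficiency of some nonparametric competitors of the t-test. Annals of Mathematical Statistics **27**, 324–335 (1956)

[2] Hoeffding, W.: Asymptotically optimal tests for multinomial distributions. Annals of Mathematical Statistics **36**, 369–401 (1965)

[3] Kallenberg, W.C.M., Kourouklis, S.: Hodges–Lehmann optimality of tests. Statistics & Probability Letters **14**, 31–38 (1992)

[4] Ingster, Y.I., Tsybakov, A.B., Verzelen, N.: Detection boundary in sparse regression. Electronic Journal of Statistics **4**, 1476–1526 (2010)

[5] Arias-Castro, E., Candès, E.J., Plan, Y.: Global testing under sparse alternatives: ANOVA, multiple comparisons and the higher criticism. Annals of Statistics **39**, 2533–2556 (2011)

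[6] Mukherjee, R., Sen, S.: On minimax exponents of sparse testing. arXiv:2003.00570 (2020)

[7] Botev, Z., Mathur, A., Moka, S., Penev, S.: A collinearity test statistic for hypothesis testing in high-dimensional generalized linear models. Research Square, doi:10.21203/rs.3.rs-11203411/v1 (2026)

[8] Reeves, G., Xu, J., Zadik, I.: The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046 (2019)

[9] Bandeira, A.S., El Alaoui, A., Hopkins, S.B., Schramm, T., Wein, A.S., Zadik, I.: The Franz–Parisi criterion and computational trade-offs in high dimensional statistics. Advances in Neural Information Processing Systems **35** (2022)

[10] Arpino, G., Venkataramanan, R.: Statistical-computational tradeoffs in mixed sparse linear regression. arXiv:2303.02118 (2023)

[11] Diakonikolas, I., Kane, D.M., Liu, S., Pittas, T.: PTF testing lower bounds for non-Gaussian component analysis. arXiv:2511.19398 (2025)

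[12] Kane, D.M.: A small PRG for polynomial threshold functions of Gaussians. In: IEEE Symposium on Foundations of Computer Science (2011)

[13] Kelley, Z., Meka, R.: Random restrictions and PRGs for PTFs in Gaussian space. In: Computational Complexity Conference (2022)

[14] Bandeira, A.S., Kunisky, D., Wein, A.S.: Computational hardness of certifying bounds on constrained PCA problems. In: Innovations in Theoretical Computer Science (2020)

[15] Mao, S.: The polynomial-time low-degree conjecture is false. arXiv:2607.20318 (2026)

[16] Simes, R.J.: An improved Bonferroni procedure for multiple tests of significance. Biometrika **73**, 751–754 (1986)

[17] Shannon, C.E.: Probability of error for optimal codes in a Gaussian channel. Bell System Technical Journal **38**, 611–656 (1959)

[18] Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press, Oxford (2013)

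[19] Dembo, A., Zeitouni, O.: Large Deviations Techniques and Applications, 2nd edn. Springer, New York (1998)

[20] Hoeffding, W.: Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association **58**, 13–30 (1963)

[21] Sion, M.: On general minimax theorems. Pacific Journal of Mathematics **8**, 171–176 (1958)
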